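\documentclass[onecolumn,a4paper,12pt]{article}
\usepackage[body={17.4true cm,23true cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Synchronized output regulation of nonlinear multi-agent systems without bounded interconnectivity times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local synchronized output regulation (SOR) of $N\ge3$ heterogeneous nonlinear agents with a neutrally stable exosystem and a nonzero reference. The switching digraph has a positive dwell time and may stay disconnected for arbitrarily long. One controller has to serve all switching graphs whose interconnectivity times obey a prescribed growth bound, and also all those whose set of persistent roots belongs to a prescribed family $\cR$ closed under supersets. Under the usual stabilizability and detectability assumptions, SOR with exponential convergence is possible if and only if the regulator equations are solvable and no two members of $\cR$ are disjoint. If all small solutions of the exosystem are Lyapunov stable, as in the linear case, asymptotic SOR is possible if and only if the regulator equations are solvable and no three members of $\cR$ are pairwise disjoint. When only a lower bound on the number of roots is known, the thresholds are therefore $N/2$ and $N/3$. Our controllers exchange sampled data and use agent indices and a common clock. The graph conditions are necessary for every deterministic distributed controller that preserves an initial agreement.
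\end{abstract}

\begin{center}
{\bf Keywords}\\[0.3em]
Synchronized output regulation (SOR), nonlinear system, multi-agent, switching graph, persistent root.
\end{center}

\section{Introduction}

Non-identical systems are commonly synchronized in two steps. The agents first agree on a trajectory of a common exosystem, and each agent then tracks that trajectory with a regulator of its own. For linear agents with a switching graph, this approach was developed in \cite{Scardovi,Wieland,SuHuang}. Xiang, Li and Wei \cite{Xiang} carried it over to nonlinear agents and nonlinear exosystems. Their main theorem says that local synchronized output regulation (SOR) is solvable exactly when the regulator equations of \cite{IB} are solvable for every agent. It assumes bounded interconnectivity times, meaning that the union graph over every time window of some fixed length has a spanning tree. Joint connectivity of this kind remains the standing hypothesis in later work on nonlinear leaders \cite{LiuHuang}, uncertain nonlinear agents \cite{Huang} and exponentially unstable agents \cite{Chen}.

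Several sufficient conditions are known beyond bounded windows. Averaging still reaches consensus if the windows grow very slowly \cite{Lorenz} or if the interaction is reciprocal \cite{Moreau,HT}. It can fail on directed graphs even when every agent influences every other one infinitely often \cite{Moreau}. Observers that keep track of the age of information tolerate growing windows for linear plants on jointly strongly connected graphs \cite{Mitra}.

The work closest to ours comes from distributed computing, where agents have to agree on a constant. Charron-Bost and Moran \cite{CBM} studied the set of agents that reach all others infinitely often. They call it the kernel, and we call it the root set. Their MinMax algorithms reach exact agreement after finitely many steps if the windows are bounded or if all agents are roots. Felber and Rincon Galeana \cite{Felber} showed that, for two agents, a nonempty root set suffices for asymptotic agreement but not for exact agreement. An abstract topological characterization of exact agreement is given in \cite{Schmid}.

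This paper determines what has to be known about the root set for SOR to be solvable with no bound on the windows. Suppose that the root set is known to belong to a family $\cR$ closed under supersets, and let $\nu(\cR)$ be the largest number of pairwise disjoint members of $\cR$. For $N\ge3$ agents, a nonzero reference, and the assumptions of \cite{Xiang} on the agents and the exosystem, we prove the following.
\begin{itemize}
\item SOR with exponential convergence is solvable if and only if the regulator equations are solvable and $\nu(\cR)=1$.
\item If all small solutions of the exosystem are Lyapunov stable, SOR is solvable if and only if the regulator equations are solvable and $\nu(\cR)\le2$.
\item For a class of exosystems that includes the Duffing oscillator, $\nu(\cR)=1$ is necessary even for asymptotic convergence. If $\nu(\cR)\ge3$, SOR is solvable for no exosystem.
\end{itemize}
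The controllers that we construct also handle every switching graph whose windows obey a prescribed, arbitrarily fast growth bound. In particular they handle every graph allowed in \cite{Xiang}, on a neighborhood of initial states that does not depend on the graph. The price is that the smooth diffusive coupling of \cite{Xiang} is replaced by a sampled-data scheme with agent indices, a common clock and unbounded counters.

Three known ideas are used. The rule for discarding old information is the cut-off of \cite{CBM}, and agreement in the special case $\cR=\{\cV\}$ could be obtained from their algorithms. The case $\nu(\cR)=1$ rests on the classical principle of intersecting quorums \cite{Gifford}. The obstruction for two disjoint sets adapts the argument of \cite{Felber}. To our knowledge, the construction for $\nu(\cR)=2$, the obstruction for $\nu(\cR)\ge3$ and the resulting necessary and sufficient conditions are new, even for constant references.

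Section \ref{sec2} formulates the problem. Section \ref{sec3} constructs the reference generators, proves the obstructions, and solves the state feedback and output feedback problems. Section \ref{sec4} treats leaders, Section \ref{sec5} gives an example, and Section \ref{sec6} concludes.

\section{Problem Statement}\label{sec2}

\subsection{Model}

The agents are
\begin{equation}\label{plant}
\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i),\qquad i\in\cV=\{1,\dots,N\},
\end{equation}
with $x_i\in\real^{n_i}$, $u_i\in\real^{m_i}$ and $y_i\in\real^p$. The exosystem is
\begin{equation}\label{exo}
\dot w_0=s(w_0),\qquad w_0\in\real^d,
\end{equation}
and the aim is $y_i+q(w_0)\to0$. All maps are smooth near the origin, and $f_i,h_i,s,q$ vanish there. We write $\Phi_t$ for the flow of \eqref{exo} and $y^a(t)=-q(\Phi_t(a))$ for the reference that starts from $a$. For two functions of time, let
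\[
\dist(Y,Z)=\limsup_{t\to\infty}\|Y(t)-Z(t)\|.
\]

A switching signal $\sigma$ assigns a digraph $(\cV,\cE(t))$ to each $t\ge0$. An edge $(j,i)\in\cE(t)$ means that agent $i$ can receive from agent $j$. Every signal is right continuous and piecewise constant with a positive dwell time. The dwell time may depend on the signal and is not known to the agents. The union graph over a time interval contains the edges that occur during that interval.

An edge is \emph{persistent} if it occurs at arbitrarily large times. An agent is a \emph{root} if it reaches every other agent along persistent edges. The set of roots is denoted by $R_\sigma$.

Prior knowledge about the network is described by two objects.
\begin{itemize}
\item A nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(t)\ge2t$, which may grow arbitrarily fast. A signal is \emph{$\varphi$-connected} if the union graph over $[t,\varphi(t)]$ has a spanning tree for all large $t$.
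\item A nonempty family $\cR$ of nonempty subsets of $\cV$ that is closed under taking supersets. The largest number of pairwise disjoint members of $\cR$ is $\nu(\cR)$.
\end{itemize}
The corresponding classes of signals are
\begin{equation}\label{classes}
\Sigma(\cR)=\{\sigma: R_\sigma\in\cR\},\qquad
\Sigma(\varphi,\cR)=\Sigma(\cR)\cup\{\sigma:\sigma\text{ is $\varphi$-connected}\}.
\end{equation}
No bound is imposed on the disconnection times of a signal in $\Sigma(\cR)$. Every signal in $\Sigma(\varphi,\cR)$ has a root, because only persistent edges occur at large times. A signal with bounded interconnectivity times is $\varphi$-connected for every $\varphi$.

\subsection{Controllers}

Each agent is given an initial exosystem state $w_i(0)$. A \emph{reference generator} is a deterministic rule that produces piecewise continuous signals $w_i(t)$ from these initial states and has the following two properties.
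\begin{itemize}
\item It is \emph{distributed}. Say that $(j,t')$ precedes $(i,t)$ if there are agents $j=j_0,\dots,j_l=i$ and times $t'\le t_1\le\dots\le t_l\le t$, with $l\ge0$, such that $(j_{k-1},j_k)\in\cE(t_k)$ for $1\le k\le l$. The \emph{view} of agent $i$ at time $t$ consists of all pairs $(j,t')$ that precede $(i,t)$, together with the edges entering $j$ at time $t'$ and the initial states of $j$. The value $w_i(t)$ depends only on this view.
\item It is \emph{consistent}. If $w_j(0)=a$ for all $j$, then $w_i(t)=\Phi_t(a)$ for all $i$ and $t$.
\end{itemize}
The coupled exosystem $\dot w_i=s(w_i)+\sum_{j:(j,i)\in\cE(t)}(w_j-w_i)$ of \cite{Xiang} is an example. Consistency excludes the useless solution $w_i\equiv0$.

The generator drives one of two kinds of local regulators.
\begin{itemize}
\item[1)] \textbf{State feedback:}
\begin{equation}\label{sf}
u_i=\alpha_i(x_i,w_i).
\end{equation}
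\item[2)] \textbf{Output feedback:}
\begin{equation}\label{of}
\dot z_i=\eta_i(z_i,y_i,w_i),\qquad u_i=\alpha_i(z_i,w_i).
\end{equation}
\end{itemize}
The maps $\alpha_i$ and $\eta_i$ are $C^2$ and vanish at the origin.

\begin{definition}[\textbf{State feedback synchronized regulator problem}]\label{def1}
Given a class $\Sigma$ of signals, find one reference generator and regulators \eqref{sf} with the following properties.
\begin{enumerate}
\item[a)] For $w_i\equiv0$, the closed loop of each agent has a Hurwitz linearization at the origin.
\item[b)] There is a neighborhood $U$ of the origin such that, for every $\sigma\in\Sigma$ and every $(x(0),w(0))\in U$, the solution exists for all $t\ge0$ and
\begin{equation}\label{goal}
w_i(t)-w_0(t)\to0,\qquad y_i(t)+q(w_0(t))\to0,\qquad i\in\cV,
\end{equation}
for some solution $w_0$ of \eqref{exo} in the set $W_0$ specified below.
\end{enumerate}
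The problem is \emph{exponentially solvable} if, in addition, the errors in \eqref{goal} can be made $O(e^{-\beta t})$. Here $\beta>0$ and the implied constant may depend on $\sigma$ and on the initial state.
\end{definition}

\begin{definition}[\textbf{Output feedback synchronized regulator problem}]\label{def2}
This is the problem of Definition \ref{def1} with regulators \eqref{of} and initial states $(x(0),z(0),w(0))\in U$.
\end{definition}

The first limit in \eqref{goal} is implicit in \cite{Xiang}. Without it, the agents could ignore the generator and track the zero reference.

The standing assumptions are as follows.
\begin{enumerate}
\item[A1)] The origin is a stable equilibrium of \eqref{exo}, and every point near it is Poisson stable. The map $q$ is not identically zero on any neighborhood of the origin.
\item[A2)] Each pair $(A_i,B_i)=(\mathrm Df_i(0),g_i(0))$ is stabilizable.
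\item[A3)] Each pair $(C_i,A_i)$, where $C_i=\mathrm Dh_i(0)$, is detectable.
\end{enumerate}
These are the assumptions of \cite{IB,Xiang}, with the zero reference excluded. We fix a positively invariant neighborhood $W_0$ of the origin that consists of Poisson stable points and has compact closure in the domain of $s$ and $q$. Some statements use one of two further conditions on the exosystem.
\begin{enumerate}
\item[E1)] Every solution that starts near the origin is Lyapunov stable. That is, for each small $a$, we have $\sup_{t\ge0}\|\Phi_t(a')-\Phi_t(a)\|\to0$ as $a'\to a$.
\item[E2)] Every neighborhood of the origin contains a nonempty set $O\subset W_0\setminus\{0\}$ such that
\[
\inf\{\dist(y^a,y^{a'}):a\in O,\ a'\in W_0\setminus O\}>0.
\]
\end{enumerate}
A linear exosystem that satisfies A1) satisfies E1). Condition E2) arises when the frequency depends on the amplitude; see Section \ref{sec5}.

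\section{Main results}\label{sec3}

\subsection{Synchronization of the local exosystems}

The agents will agree on the initial point of the reference and apply the flow to it. For linear systems, this is the change of variables used in \cite{Scardovi}.

Round $n=0,1,2,\dots$ takes place at time $\tau_n=\sqrt n$. The gaps between rounds tend to zero, so each persistent edge is present in infinitely many rounds. Every other edge is present in finitely many.

In each round, every agent writes a \emph{record}, stamped with its index and the round number. Every agent keeps a \emph{table} with the latest record that it has seen of each agent. In round $n\ge1$, agent $i$ receives from each $j$ with $(j,i)\in\cE(\tau_n)$ the table that $j$ held after round $n-1$. It merges these tables with its own, and then computes and writes its new record. Let $\rho_{ij}(n)$ be the round number of the record of $j$ in the table of $i$ after round $n$, with $\rho_{ij}(n)=-1$ if there is none.

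Let $\varphi^k$ denote the $k$th iterate of $\varphi$, and let $\theta(t)$ be the largest integer $k\ge0$ with $\varphi^k(k)\le t$. Then $\theta(t)\le t$ and $\theta(t)\to\infty$. Part (c) of the next lemma follows the argument of \cite[Proposition 5]{CBM}.

\begin{lemma}\label{tables}
Let $R_\sigma\ne\emptyset$.
\begin{enumerate}
\item[(a)] If $j\in R_\sigma$, then $\rho_{ij}(n)\to\infty$ for every $i$.
\item[(b)] If $j\notin R_\sigma$, there is a constant $\bar\rho_j$ such that, for all large $n$, we have $\rho_{ij}(n)=\bar\rho_j$ for every root $i$ and $\rho_{ij}(n)\ge\bar\rho_j$ for every $i$.
\item[(c)] If $\sigma$ is $\varphi$-connected, then after every sufficiently late round $n$ each table contains a record of a root written at a time $\ge\theta(\tau_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Records travel along paths of persistent edges, which gives (a). The tail of a persistent edge that enters a root is itself a root. Hence the roots eventually receive only from roots, and $\max_{i\in R_\sigma}\rho_{ij}(n)$ is eventually constant for $j\notin R_\sigma$. The record attaining this maximum, or a later one, reaches every agent. This gives (b).

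For (c), let $D$ be the dwell time. Take $t>D$ so large that, from time $t$ on, only persistent edges occur, the gaps between rounds are smaller than $D$, and the spanning tree condition holds. Let $H(t')$ be the set of agents that at time $t'$ hold a record of a root written at a time $\ge t$. This set is nondecreasing in $t'$, and $R_\sigma\subset H(\varphi(t))$.

Suppose that $t'\ge\varphi(t)$ and $H(t')\ne\cV$. The union graph over $[\varphi(t'),\varphi^2(t')]$ has a spanning tree of persistent edges. The root of this tree lies in $R_\sigma$, so some edge of the tree leaves $H(t')$. That edge is present on an interval of length $D$ that meets the window, and hence in a round during $(t',\varphi^3(t')]$. Thus $H(\varphi^3(t'))$ is strictly larger than $H(t')$, and so $H(\varphi^{3N}(t))=\cV$.

Finally take $t=\theta(\tau_n)$. Once $t\ge3N$, we have $\varphi^{3N}(t)\le\varphi^t(t)\le\tau_n$.
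\end{proof}

Let $Q$ be the smallest coordinate box that contains $w_1(0),\dots,w_N(0)$. The record of agent $i$ in round $n$ will contain a \emph{proposal} $v_i(n)\in Q$, with $v_i(0)=w_i(0)$. We need proposals with the following property.
\begin{enumerate}
\item[(P)] Whenever $R_\sigma\neq\emptyset$, there is $v^*\in Q$ such that $v_i(n)\to v^*$ for every root $i$. If $R_\sigma\in\cR$, then $v_i(n)\to v^*$ for every $i\in\cV$.
\end{enumerate}
The record also contains the number
\[
\kappa_i(n)=\sum_{j\in\cV}\bigl(1-2^{-1-\rho_{ij}(n)}\bigr),
\]
which measures how much agent $i$ has heard. After round $n$, agent $i$ considers the records in its table written at times $\ge\theta(\tau_n)$. Its own record is one of them. It selects one with the smallest $\kappa$, breaking ties by index. If $\hat v_i(n)$ is the proposal in that record, the agent sets
\begin{equation}\label{generator}
w_i(t)=\Phi_t(\hat v_i(n)),\qquad \tau_n\le t<\tau_{n+1}.
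\end{equation}
This generator is distributed. It is consistent because $\hat v_i(n)\in Q$.

\begin{lemma}\label{select}
If (P) holds and $\sigma\in\Sigma(\varphi,\cR)$, then $\hat v_i(n)\to v^*$ for every $i$. If the limits in (P) are reached after finitely many rounds, so are these limits.
\end{lemma}

\begin{proof}
The round number of the selected record tends to infinity. This settles the case $R_\sigma\in\cR$.

Let $\sigma$ be $\varphi$-connected. Each $\kappa_i(n)$ is nondecreasing and bounded. By Lemma \ref{tables}(a),(b), all roots have the same limit. For a non-root $i$, each term of the sum has a limit at least as large as the corresponding limit for a root. The term $j=i$ has a strictly larger limit, because $\rho_{ii}(n)=n$. Hence every sufficiently late record of a non-root has a larger $\kappa$ than every record of a root. By Lemma \ref{tables}(c), only records of roots are selected from some round on, and (P) applies.
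\end{proof}

It remains to construct the proposals.

\begin{lemma}\label{one}
If $\nu(\cR)=1$, there are proposals that satisfy (P), with the limits reached after finitely many rounds.
\end{lemma}

\begin{proof}
Agent $i$ includes in its record the vector $w_i(0)$ and the largest index $\ell_i$ of an agent in its table. From the values recorded in its table, it computes
\[
\lambda_i=\max_R\ \min_{j\in R}\ell_j,
\]
where $R$ ranges over those members of $\cR$ whose agents all appear in the table. If there is no such member, it takes $\lambda_i=\ell_i$. It proposes $w_{\lambda_i}(0)$. This vector is in its table, because tables are passed on whole.

Each $\ell_j$ is nondecreasing and therefore eventually constant. By Lemma \ref{tables}(a),(b), the tables of the roots eventually list the same agents, so all roots have the same final value $\ell^*$. These tables then eventually show identical values $\ell_j$. Hence all roots end with the same constant $\lambda_i$.

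Suppose that $R_\sigma\in\cR$. Every table eventually shows $\ell^*$ for each root. The minimum over $R_\sigma$ is then $\ell^*$. Every other member of $\cR$ meets $R_\sigma$, so its minimum is at most $\ell^*$. Thus eventually $\lambda_i=\ell^*$ for every $i$.
\end{proof}

When $\nu(\cR)=2$, two disjoint groups may each behave as the root set for a long time, and each may learn about the other only after an arbitrary delay. The next construction takes a step whenever two such groups are found to have disagreed in the same round. The step is a move to a midpoint, a standard device in approximate agreement \cite{CFN}.

\begin{lemma}\label{two}
If $\nu(\cR)\le2$, there are proposals that satisfy (P).
\end{lemma}

\begin{proof}
We run a separate copy of the construction for each coordinate, so assume $d=1$.

\medskip\noindent\emph{Step 1: the construction.}
Agent $i$ has a \emph{label} $S_i(n)=(k_i(n),I_i(n))$, which consists of an integer \emph{level} and a compact interval. Let $M_i(n)$ be the midpoint of $I_i(n)$. Initially $S_i(0)=(0,\{w_i(0)\})$. The record of agent $i$ contains its label and the round $b_i(n)$ since which the label has been unchanged.

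A label $S$ is \emph{unanimous in round $r$} if there is $R\in\cR$ with $S_j(r)=S$ for all $j\in R$. A table \emph{certifies} $(S,r)$ if there is $R\in\cR$ such that the record of each $j\in R$ shows the label $S$, has $b_j\le r$, and was written in a round $\ge r$. In that case $S$ is unanimous in round $r$.

In round $n\ge1$, after merging the tables, agent $i$ applies the first applicable rule below. A \emph{received} label means a label $S_j(n-1)$ with $(j,i)\in\cE(\tau_n)$.
\begin{enumerate}
\item[R1)] If a received level exceeds $k_i(n-1)$, move to the highest received level. The new interval is the convex hull of $M_i(n-1)$ and the received intervals of that level.
\item[R2)] If the table certifies both $(S_i(n-1),r)$ and $(S',r)$ for some $S'\ne S_i(n-1)$ and some $r\ge b_i(n-1)$, take the largest such $r$ and move to level $r+1$. The new interval is the convex hull of the midpoints of the two labels.
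\item[R3)] Keep the level. The new interval is the convex hull of $I_i(n-1)$ and the received intervals of the same level.
\end{enumerate}

Agent $i$ \emph{announces} $M_i(n)$ in round $0$ and whenever its level changes. It also announces whenever its merged table certifies $(S_i(n-1),r)$ for an $r$ larger than on all earlier such occasions. Each record contains the last announcement of its author and the round in which it was made. The proposal $v_i(n)$ is the most recent announcement known to agent $i$, with ties broken by index. All these values lie in $Q$.

\medskip\noindent\emph{Step 2: the structure of the labels.}
In R2) we have $r\le n-1$, so $k_i(n)\le n$ by induction. We also have $S_i(n-1)=S_i(r)$, whose level is at most $r$. Hence R2) raises the level. Every change of label therefore raises the level or enlarges the interval, and no agent returns to an earlier label.

Suppose that level $r+1$ is ever held. Then R2) has been applied with this $r$, so two different labels are unanimous in round $r$, on two disjoint members of $\cR$. Let $T_r$ be the union of these two members. Since $\nu(\cR)\le2$,
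\begin{equation}\label{transversal}
T_r\text{ meets every member of }\cR.
\end{equation}
Consequently no third label is unanimous in round $r$. The interval produced by R2) thus depends only on $r$, and we call it $J_r$. Its endpoints are the values $M_j(r)$, $j\in T_r$.

If agent $j$ enters a level in round $n$, call $M_j(n-1)$ its \emph{entry value}. Induction on the rounds gives the following fact.
\begin{enumerate}
\item[(F)] An interval held at level $r+1$ is the convex hull of $J_r$ and of entry values of some agents that have entered this level so far. It contains the entry value of its holder.
\end{enumerate}
In particular, its endpoints are midpoints from rounds $\ge r$. An interval at level $0$ is the hull of some initial values. Each level therefore has finitely many possible intervals, and an agent with bounded level has a final label.

\medskip\noindent\emph{Step 3: the case $R_\sigma\notin\cR$.}
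Since $\cR$ is closed under supersets, each of its members contains a non-root. By Lemma \ref{tables}(b), the tables of the roots certify only pairs with bounded $r$. As the roots eventually receive only from roots, their levels are bounded, and they announce finitely often. By Lemma \ref{tables}(a),(b), their tables eventually contain the same announcements. Their proposals are then equal and constant, as (P) requires.

In the two remaining cases $R_\sigma\in\cR$. We show that some root announces infinitely often, and that the announcements of all agents converge to one value as their round tends to infinity. By Lemma \ref{tables}(a), this proves (P).

\medskip\noindent\emph{Step 4: $R_\sigma\in\cR$ and the levels of the roots are bounded.}
Along a persistent edge between roots, the final level cannot decrease. If the final levels agree, the final interval at the head contains that at the tail. The roots are strongly connected by persistent edges, so they have one common final label $S^*$. Let $M^*$ be its midpoint.

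We use the following observation. Suppose that all agents of some $R\in\cR$ have final label $S$, and that $\rho_{ij}(n)\to\infty$ for all $j\in R$. Then, for each large $r$, the table of $i$ certifies $(S,r)$ in all sufficiently late rounds.

This applies to $R_\sigma$ and $S^*$, for every $i$. In particular the roots announce infinitely often.

Let $i$ be an agent with a final label $S$ that announces infinitely often. Its table certifies $(S,r)$ for arbitrarily large $r$, infinitely often through the same $R\in\cR$. Since labels never recur, $S$ is the final label of every agent in $R$, and the observation applies to $R$ and $S$. If $S\ne S^*$, the condition of R2) holds in all late rounds. The level of $i$ then rises, a contradiction. So such an agent eventually announces only $M^*$.

Let $G$ be the set of agents whose level tends to infinity, and suppose that $G\neq\emptyset$. For large $r$, level $r+1$ is held only by agents in $G$. If $j\in G$ enters it by R2), the two unanimous labels in round $r$ are $S^*$ and $S_j(r)$; they differ because their levels differ. By (F), every interval at this level contains $M^*$, and each of its endpoints is either $M^*$ or a midpoint of an agent in $G$ from a round $\ge r$. Therefore the finite number
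\[
\Delta=\limsup_{n\to\infty}\ \max_{j\in G}|M_j(n)-M^*|
\]
satisfies $\Delta\le\Delta/2$. Hence $\Delta=0$, and all announcements converge to $M^*$.

\medskip\noindent\emph{Step 5: the level of some root is unbounded.}
By R1), all levels tend to infinity, so every agent announces infinitely often. It suffices to prove that
\[
\underline M=\liminf_{n\to\infty}\min_iM_i(n)
\qquad\text{and}\qquad
\overline M=\limsup_{n\to\infty}\max_iM_i(n)
\]
are equal. Suppose that they are not. After an increasing affine change of scale, we may assume that $\overline M=1$ and $\underline M=\varepsilon$, where $\varepsilon=2^{-3-3N^2}$.

By (F), all intervals lie in $[0,1+\varepsilon]$ from some round $n_0$ on. Choose an interval with midpoint at least $1-\varepsilon$ and with level $r+1>n_0$. It lies in $[1-3\varepsilon,1+\varepsilon]$ and contains $J_r$. Hence
\begin{equation}\label{start}
M_j(r)\ge\tfrac12\qquad\text{for all }j\in T_r.
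\end{equation}
Keep this $r$ fixed. Call a level \emph{old} if it is at most $r$, and \emph{new} otherwise. All levels held in round $r$ are old.

At most $2N$ old levels are held in rounds $\ge r$. Indeed, at most $N$ are held in round $r$. Any other one must be produced after round $r$ by an application of R2) with some $r'<r$. Since R2) requires $r'\ge b_i$, this is the first change of label of that agent after round $r$. Each agent therefore produces at most one such level.

Call a level \emph{special} if it is one of these old levels, or if it is the first new level entered by some agent. There are at most $3N$ special levels, and each agent enters each of them at most once. Let $e(n)$ count the entries of agents into special levels in rounds $r+1,\dots,n$, and put
\[
\mu_n=2^{-2-e(n)}\ge2^{-2-3N^2}=2\varepsilon.
\]
Call agent $j$ \emph{informed} in round $n\ge r$ if $j\in T_r$ or if $k_j(n)$ is new. We claim that every informed agent satisfies
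\begin{equation}\label{invariant}
\begin{cases}
\max I_j(n)\ge2\mu_n,&\text{if }k_j(n)\text{ is special},\\
\min I_j(n)\ge\mu_n,&\text{otherwise}.
\end{cases}
\end{equation}
Since the intervals lie in $[0,\infty)$, either inequality implies $M_j(n)\ge\mu_n$.

For $n=r$, the claim follows from \eqref{start}. Assume that it holds in rounds $r,\dots,n-1$. Let $r'+1$ be a new level held in round $n$, so that $r\le r'\le n-1$. By \eqref{transversal}, both members of $\cR$ that form $T_{r'}$ meet $T_r$. Both endpoints of $J_{r'}$ are thus midpoints of informed agents in round $r'$, and
\begin{equation}\label{base}
\min J_{r'}\ge\mu_{n-1}.
\end{equation}
Let $j$ be informed in round $n$. There are three cases.
\begin{itemize}
\item Its level is not special. Then the level is new, and every agent that entered it already held a new level. All entry values so far are therefore at least $\mu_{n-1}$. By (F) and \eqref{base}, $\min I_j(n)\ge\mu_{n-1}\ge\mu_n$.
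\item Its level is special and is the same as in round $n-1$. Then $j$ was informed in round $n-1$, and its interval has not shrunk. So $\max I_j(n)\ge2\mu_{n-1}\ge2\mu_n$.
\item It enters a special level in round $n$. Then $\mu_{n-1}\ge2\mu_n$. If $j\in T_r$, its interval contains its entry value, which is at least $\mu_{n-1}$. Otherwise its level is new, and \eqref{base} applies. In both cases $\max I_j(n)\ge2\mu_n$.
\end{itemize}
This proves \eqref{invariant}. Every agent is eventually informed, so $\underline M\ge2\varepsilon$. This contradicts $\underline M=\varepsilon$.
\end{proof}

\subsection{Obstructions to synchronization}

In this subsection, A1) holds and ``the problem'' means either of the two problems in Section \ref{sec2}. We use only three properties of a solution:
\begin{itemize}
\item The output $y_i(t)$ depends only on the view of agent $i$ at time $t$.
\item For every signal in the class, all outputs approach one reference $y^a$ with $a\in W_0$.
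\item If all $w_j(0)$ equal $a$, then the outputs approach $y^a$.
\end{itemize}
The arguments therefore apply to any deterministic controller with these properties, whatever its structure. All plant and regulator states start at zero, and each $w_j(0)$ is either $0$ or a fixed small point $a$. By A1), we can choose $a$ with $q(a)\ne0$. Poisson stability then gives $\dist(y^a,0)\ge\|q(a)\|>0$.

The next lemma adapts \cite[Theorem 3.8]{Felber} to trajectories. Links here may be instantaneous, and a third agent is used to make two messages cross.

\begin{lemma}\label{obs2}
Let $N\ge3$ and $\nu(\cR)\ge2$. Then the problem is not exponentially solvable over $\Sigma(\cR)$. If E2) holds, it is not solvable over $\Sigma(\cR)$.
\end{lemma}

\begin{proof}
Suppose that a solution is given. Since $\cR$ is closed under supersets, $\cV$ can be partitioned into $\cV_1,\cV_2\in\cR$. After renaming, $1\in\cV_1$ and $2,3\in\cV_2$. Put $w_j(0)=a$ on $\cV_1$ and $w_j(0)=0$ on $\cV_2$.

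We build signals from blocks of three half-open unit intervals. In the first interval, each group is a complete digraph and there are no other edges. In the second, the only edge that may occur is $(1,2)$. In the third, the only edge that may occur is $(3,1)$. Write $\mathsf o$ for the block with neither of these two edges, $\mathsf r$ for the block with $(1,2)$ only, $\mathsf l$ for the block with $(3,1)$ only, and $\mathsf b$ for the block with both. If a word has infinitely many letters other than $\mathsf o$, its root set contains $\cV_1$ or $\cV_2$. Such a word belongs to $\Sigma(\cR)$.

For a finite word $\omega$, let $Y(\omega)$ be the output $y_1$ under $\omega\mathsf{rr}\cdots$, and let $Z(\omega)$ be the output $y_2$ under $\omega\mathsf{ll}\cdots$. Equality of views shows that $y_1=Y(\omega)$ and $y_2=Z(\omega)$ for as long as $\omega$ is followed only by letters $\mathsf o$. It also gives
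\begin{equation}\label{chain}
\begin{gathered}
Y(\omega\mathsf o)=Y(\omega\mathsf r)=Y(\omega),\qquad
Z(\omega\mathsf o)=Z(\omega\mathsf l)=Z(\omega),\\
Z(\omega\mathsf r)=Z(\omega\mathsf b),\qquad
Y(\omega\mathsf b)=Y(\omega\mathsf l).
\end{gathered}
\end{equation}
For the second line, note that within the block $\mathsf b$, agent $1$ sends before it receives, and agent $3$ sends without learning what agent $2$ has received.

Fix an equivalence relation $\sim$ on output functions, and call $\omega$ \emph{split} if $Y(\omega)\not\sim Z(\omega)$. If none of $\omega\mathsf r,\omega\mathsf b,\omega\mathsf l$ is split, then \eqref{chain} gives
\[
Y(\omega)=Y(\omega\mathsf r)\sim Z(\omega\mathsf r)=Z(\omega\mathsf b)\sim Y(\omega\mathsf b)=Y(\omega\mathsf l)\sim Z(\omega\mathsf l)=Z(\omega).
\]
So a split word has a split extension by a letter other than $\mathsf o$. Appending $\mathsf o$ also keeps it split.

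First let $Y\sim Z$ mean $\dist(Y,Z)=0$. The empty word is split. Indeed, a group that receives nothing from outside has the same views as when all agents share its initial state, so $Y$ approaches $y^a$ and $Z$ approaches $0$. Given a split word, append enough letters $\mathsf o$ to include a time $t\geq1$ with $\|y_1(t)-y_2(t)\|\ge1/t$. Then append a letter other than $\mathsf o$ that keeps the word split, and repeat. The resulting signal lies in $\Sigma(\cR)$, and the convergence under it is not exponential.

Now assume E2). Choose a set $O$ close to the origin, let $\gamma>0$ be the infimum in E2), and take $a\in O$. Divide the output functions into two classes: those that approach a reference starting in $O$, and all others. The empty word is again split. Each $Y(\omega)$ and $Z(\omega)$ approaches a reference starting in $W_0$, so a split word has $\dist(Y(\omega),Z(\omega))\ge\gamma$. The same construction now gives a signal in $\Sigma(\cR)$ with $\|y_1-y_2\|\ge\gamma/2$ at arbitrarily large times. This contradicts \eqref{goal}.
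\end{proof}

Moreau's counterexample \cite{Moreau} shows that averaging can forget information that arrives rarely. With three disjoint candidates for the root set, every controller can be forced to do so.

\begin{lemma}\label{obs3}
If $\nu(\cR)\ge3$, the problem is not solvable over $\Sigma(\cR)$.
\end{lemma}

\begin{proof}
Suppose that a solution is given. Partition $\cV$ into $\cV_0,\cV_1,\cV_2\in\cR$, and choose $i_k\in\cV_k$. Put $w_j(0)=a$ on $\cV_0$ and $w_j(0)=0$ elsewhere.

Each group is a complete digraph at all times. A letter now lasts one time unit. The letter $\mathsf o$ has no edges between groups, and the letter $[k\to l]$ has all edges from $\cV_k$ to $\cV_l$. For a finite word $\omega$, let $Y_k(\omega)$ be the output of $i_k$ when $\omega$ is followed by the constant graph in which $\cV_k$ sends to both other groups. That signal has root set $\cV_k$. Under any other continuation of $\omega$, the output of $i_k$ equals $Y_k(\omega)$ until an edge enters $\cV_k$ from outside.

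\emph{Claim.} Let $\{k,l\}=\{1,2\}$ and $\varepsilon>0$. Every word $\omega$ has an extension $\omega'$ by letters $\mathsf o$ and $[k\to l]$ such that $\dist(Y_l(\omega'),Y_k(\omega))<\varepsilon$.

Suppose not. Append $[k\to l]$, and then enough letters $\mathsf o$ to include a time at which the output of $i_l$ differs from $Y_k(\omega)$ by at least $\varepsilon/2$. Repeat this forever. In the resulting signal, add all edges from $\cV_k$ to $\cV_0$ at all times after $\omega$. Since $\cV_0$ sends nothing to the other groups after $\omega$, this does not change the views of $i_k$ and $i_l$. The new signal has root set $\cV_k\in\cR$. Under it, the output of $i_k$ is $Y_k(\omega)$, and the output of $i_l$ does not approach it. This contradiction proves the claim.

Let $\delta=\dist(y^a,0)>0$. From now on, no edge enters $\cV_0$ from outside. The output of $i_0$ is then a fixed function $Y_0$ that approaches $y^a$. Suppose that a word $\omega$ and an index $k\in\{1,2\}$ satisfy
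\begin{equation}\label{near}
\dist(Y_k(\omega),0)<\delta/2.
\end{equation}
This holds for the empty word and $k=2$. Let $l=3-k$, and extend $\omega$ in three stages.
\begin{enumerate}
\item Append $[0\to l]$. This leaves $Y_k$ unchanged.
\item Append enough letters $\mathsf o$ to include a time with $\|y_{i_0}-y_{i_k}\|\ge\delta/2$. This is possible because $\dist(Y_0,Y_k)>\delta/2$.
\item Apply the claim with $\varepsilon$ so small that the extended word satisfies \eqref{near} with $l$ in place of $k$.
\end{enumerate}
Exchange $k$ and $l$ and repeat. Both $[0\to1]$ and $[0\to2]$ occur infinitely often, so the resulting signal has root set $\cV_0\in\cR$. By the second stage, its outputs do not synchronize.
\end{proof}

\subsection{Solution of the state feedback synchronized regulator problem}

We say that the \emph{regulator equations are solvable} if, for every $i$, there are $C^2$ maps $\pi_i$ and $c_i$, defined near the origin and vanishing there, such that
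\begin{subequations}\label{RE}
\begin{align}
&\mathrm D\pi_i(w)\,s(w)=f_i(\pi_i(w))+g_i(\pi_i(w))c_i(w),\label{REa}\\
&h_i(\pi_i(w))+q(w)=0.\label{REb}
\end{align}
\end{subequations}
The following standard estimate plays the role of \cite[Lemma 3]{Xiang}. It allows an input that jumps and that converges at no particular rate.

\begin{lemma}\label{track}
Let $F$ be $C^1$ with $F(0,0)=0$ and $\mathrm D_\xi F(0,0)$ Hurwitz. Let $\Pi$ be $C^1$ with $\Pi(0)=0$ and $\mathrm D\Pi(w)s(w)=F(\Pi(w),w)$. There are $\delta,\beta>0$ with the following property. Suppose that $w$ is piecewise continuous, $w_0$ solves \eqref{exo}, both have norm at most $\delta$ for $t\ge0$, and $w-w_0\to0$. Then every solution of $\dot\xi=F(\xi,w)$ with $\|\xi(0)\|\le\delta$ exists for all $t\geq0$ and satisfies $\xi-\Pi(w_0)\to0$. If $w=w_0$ from some time on, then $\xi-\Pi(w_0)=O(e^{-\beta t})$.
\end{lemma}

\begin{proof}
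Let $P>0$ solve $P\,\mathrm D_\xi F(0,0)+\mathrm D_\xi F(0,0)^TP=-I$, and write $\|\xi\|_P=(\xi^TP\xi)^{1/2}$. By continuity of $\mathrm DF$ and the mean value theorem, there are $\beta,C>0$ such that any two solutions $\xi,\xi'$ with inputs $w,w'$ satisfy
\begin{equation}\label{contract}
\mathrm D^+\|\xi-\xi'\|_P\le-\beta\|\xi-\xi'\|_P+C\|w-w'\|
\end{equation}
while the states and inputs lie in a fixed small convex neighborhood of the origin. Here $\mathrm D^+$ is the upper right derivative. Taking $(\xi',w')=(0,0)$ shows that $\xi$ stays in that neighborhood if $\delta$ is small. Taking $(\xi',w')=(\Pi(w_0),w_0)$ and integrating \eqref{contract} gives both conclusions.
\end{proof}

\begin{theorem}\label{th1}
Let $N\ge3$, assume A1) and A2), and let $\varphi$ and $\cR$ be as in Section \ref{sec2}. Consider the state feedback synchronized regulator problem over $\Sigma(\varphi,\cR)$.
\begin{enumerate}
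\item[(i)] It is exponentially solvable if and only if the regulator equations are solvable and $\nu(\cR)=1$. In that case, the local exosystems can be made to agree in finite time, and the exponent $\beta$ can be chosen independently of the signal.
\item[(ii)] Under E1), it is solvable if and only if the regulator equations are solvable and $\nu(\cR)\le2$.
\item[(iii)] Under E2), it is solvable if and only if the regulator equations are solvable and $\nu(\cR)=1$.
\item[(iv)] It is not solvable if $\nu(\cR)\ge3$.
\end{enumerate}
The same statements hold over $\Sigma(\cR)$.
\end{theorem}

\begin{proof}
It suffices to prove sufficiency over $\Sigma(\varphi,\cR)$ and necessity over $\Sigma(\cR)$.

\emph{Sufficiency.} Choose $K_i$ with $A_i+B_iK_i$ Hurwitz, and use the regulator of \cite{IB,Xiang},
\[
u_i=c_i(w_i)+K_i(x_i-\pi_i(w_i)).
\]
Condition a) holds. By \eqref{REa}, Lemma \ref{track} applies to each closed loop with $\Pi=\pi_i$.

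Use the generator \eqref{generator}, and put $w_0(t)=\Phi_t(v^*)$. All $\hat v_i(n)$ and $v^*$ lie in $Q$. By stability of the origin, $w_i$ and $w_0$ stay as small as required when the initial states are small, whatever the signal.

If $\nu(\cR)=1$, Lemmas \ref{select} and \ref{one} give $w_i=w_0$ from some time on. If $\nu(\cR)\le2$, Lemmas \ref{select} and \ref{two} give $\hat v_i(n)\to v^*$, and then E1) gives $w_i-w_0\to0$. In both cases, Lemma \ref{track} and \eqref{REb} yield $y_i+q(w_0)\to0$. In the first case the convergence is exponential, with an exponent determined by the local closed loops.

\emph{Necessity.} The conditions on $\nu(\cR)$, and statement (iv), follow from Lemmas \ref{obs2} and \ref{obs3}.

For the regulator equations, we follow \cite{IB}. By A1), the eigenvalues of $\mathrm Ds(0)$ lie on the imaginary axis. By a) and the center manifold theorem \cite{Carr}, the closed loop of agent $i$, driven by \eqref{exo}, has a locally invariant $C^2$ manifold $x_i=\pi_i(w)$ with $\pi_i(0)=0$. Its invariance is \eqref{REa} with $c_i(w)=\alpha_i(\pi_i(w),w)$.

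For small $a$, start every agent at $w_i(0)=a$ and $x_i(0)=\pi_i(a)$. Consistency gives $w_i(t)=\Phi_t(a)$, and so $x_i(t)=\pi_i(\Phi_t(a))$. By \eqref{goal}, $(h_i\circ\pi_i+q)(\Phi_t(a))\to0$. Since $\Phi_t(a)$ returns arbitrarily close to $a$ at arbitrarily large times, \eqref{REb} holds at $a$.
\end{proof}

\begin{remark}
Already for $\cR=\{\cV\}$, the class $\Sigma(\varphi,\cR)$ contains all signals allowed in \cite{Xiang}. It also contains all signals whose persistent edges form a strongly connected graph. Moreover, every signal with a root is $\varphi$-connected for some $\varphi$: let $\varphi(t)$ exceed a time by which every persistent edge has reappeared after $t$. Thus, when the regulator equations are solvable, each signal with a root is served by one of the controllers in (i). By (iv), no controller serves all these signals.
\end{remark}

\subsection{Solution of the output feedback synchronized regulator problem}

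\begin{theorem}\label{th2}
Let $N\ge3$ and assume A1)--A3). Then statements (i)--(iv) of Theorem \ref{th1} hold for the output feedback synchronized regulator problem, both over $\Sigma(\varphi,\cR)$ and over $\Sigma(\cR)$.
\end{theorem}

\begin{proof}
For sufficiency, choose $K_i$ and $L_i$ with $A_i+B_iK_i$ and $A_i+L_iC_i$ Hurwitz. Use the observer-based regulator of \cite{Xiang},
\[
u_i=c_i(w_i)+K_i(z_i-\pi_i(w_i)),\qquad
\dot z_i=f_i(z_i)+g_i(z_i)u_i+L_i(h_i(z_i)-y_i).
\]
In the coordinates $\xi_i=(x_i,z_i-x_i)$, the linearization is the Hurwitz matrix
\[
\begin{bmatrix}A_i+B_iK_i&B_iK_i\\0&A_i+L_iC_i\end{bmatrix}.
\]
By \eqref{REa}, Lemma \ref{track} applies with $\Pi=(\pi_i,0)$. The rest of the sufficiency proof is unchanged.

For necessity, Lemmas \ref{obs2} and \ref{obs3} apply as before. The center manifold now has the form $(x_i,z_i)=(\pi_i(w),\zeta_i(w))$. Put $c_i(w)=\alpha_i(\zeta_i(w),w)$ and start each agent on its manifold. The argument of Theorem \ref{th1} gives \eqref{RE}.
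\end{proof}

\begin{corollary}\label{threshold}
Let $N\ge3$ and $1\le k\le N$. Assume A1)--A3), and suppose that the regulator equations are solvable. Over the class of all signals with at least $k$ roots, either problem is exponentially solvable if and only if $k>N/2$. Under E1), it is solvable if and only if $k>N/3$. Under E2), it is solvable if and only if $k>N/2$.
\end{corollary}

\begin{proof}
The family $\cR=\{R:|R|\ge k\}$ has $\nu(\cR)=\lfloor N/k\rfloor$.
\end{proof}

\section{Extension to the leader-following case}\label{sec4}

A network may have several designated leaders, of which only one is guaranteed to keep reaching all agents. Let $\mathcal L\subset\cV$ be the nonempty set of designated leaders. Let $\Sigma_{\mathcal L}$ be the class of signals for which at least one of them is a root. Designated leaders may also receive messages.

\begin{theorem}\label{th3}
Let $N\ge3$, assume A1)--A3), and suppose that the regulator equations are solvable. The output feedback problem over $\Sigma_{\mathcal L}$ is exponentially solvable if and only if $|\mathcal L|=1$. Under E1), it is solvable if and only if $|\mathcal L|\le2$. Under E2), it is solvable if and only if $|\mathcal L|=1$.

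For any solution and any signal in $\Sigma_{\mathcal L}$ under which an agent $j$ never receives, all outputs approach the reference $y^{w_j(0)}$ of that agent.
\end{theorem}

\begin{proof}
Apply Theorem \ref{th2} to $\cR=\{R:R\cap\mathcal L\ne\emptyset\}$, for which $\nu(\cR)=|\mathcal L|$. An agent $j$ that never receives has the same view as when all local exosystems start at $w_j(0)$. Consistency gives $w_j(t)=\Phi_t(w_j(0))$, and the last statement follows from \eqref{goal}.
\end{proof}

\begin{remark}
The leader-following problem of \cite{Xiang} corresponds to one leader that never receives. Forwarding its initial state is enough in that case. The obstructions appear only when the agents do not know which leader will remain a root.
\end{remark}

\section{Example}\label{sec5}

For analytic planar oscillators whose reference has a nonzero linear part, the conditions E1) and E2) cover all cases.

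\begin{lemma}\label{planar}
Let $d=2$ and assume A1). Suppose that $s$ is analytic, that $\mathrm Ds(0)$ has nonzero imaginary eigenvalues, and that $\mathrm Dq(0)\ne0$. If the period of the small orbits is constant, then E1) holds. Otherwise E2) holds, provided that $W_0$ is small enough.
\end{lemma}

\begin{proof}
Poisson stability excludes a focus, so the origin is a center. By the Poincar\'e normal form theorem for nondegenerate analytic centers \cite{RS}, there is a real analytic local coordinate $\zeta\in\mathbb C$ in which
\[
\dot\zeta=\mathrm i\,\Omega(|\zeta|^2)\,\zeta,
\]
where $\Omega$ is real analytic and positive. If $\Omega$ is constant, the flow is a rotation in this coordinate, and E1) holds.

Otherwise, take $W_0$ inside a disc on which $\Omega$ is strictly monotone in $|\zeta|^2$ and any two values of $\Omega$ have ratio less than $2$. Let $O$ be a small circle $|\zeta|=\varrho$. For $a\in O$, the Fourier coefficient of $y^a$ at frequency $\Omega(\varrho^2)$ has norm
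\[
\gamma=\varrho\,\|\partial_\zeta q(0)\|+O(\varrho^2)>0,
\]
which does not depend on $a$. A reference that starts in $W_0\setminus O$ is either zero or periodic with a basic frequency of which $\Omega(\varrho^2)$ is not an integer multiple. Hence the time average of $(y^a-y^{a'})e^{-\mathrm i\Omega(\varrho^2)t}$ has norm $\gamma$ for every $a'\in W_0\setminus O$. It follows that $\dist(y^a,y^{a'})\ge\gamma$.
\end{proof}

Consider the seven agents $\dot x_i=i\,x_i^2+u_i$, $y_i=x_i$, $i=1,\dots,7$, with the exosystem
\[
\dot w_{01}=w_{02},\qquad \dot w_{02}=-w_{01}-\chi w_{01}^3,\qquad q(w_0)=-w_{01},
\]
on a small neighborhood $W_0$. Assumptions A1)--A3) hold. The regulator equations have the solutions $\pi_i=w_{01}$ and $c_i=w_{02}-i\,w_{01}^2$.

The orbit of amplitude $\varrho$ has frequency $1+\frac38\chi\varrho^2+O(\varrho^4)$. By Lemma \ref{planar}, E1) holds for $\chi=0$ and E2) holds for $\chi\ne0$. If at least $k$ agents are known to be roots, Corollary \ref{threshold} gives the following answers.
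\begin{center}
\begin{tabular}{c|c|c}
 & harmonic oscillator, $\chi=0$ & Duffing oscillator, $\chi\ne0$\\ \hline
$k\ge4$ & exponentially solvable & exponentially solvable\\
$k=3$ & solvable, but not exponentially & not solvable\\
$k\le2$ & not solvable & not solvable
\end{tabular}
\end{center}
An arbitrarily small cubic term in the exosystem thus changes the connectivity that the network needs. This effect does not occur under bounded interconnectivity times.

\section{Conclusion}\label{sec6}

For $N\ge3$ agents under A1)--A3), local SOR without bounded interconnectivity times is governed by the regulator equations and by the largest number of pairwise disjoint possible root sets. Given solvable regulator equations, exponential convergence is possible exactly when this number is one. For exosystems with Lyapunov stable solutions, asymptotic convergence is possible exactly when it is at most two.

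One case is not decided here: asymptotic convergence when $\nu(\cR)=2$ and the exosystem satisfies neither E1) nor E2). Our generators also assume exact transmission and an exact exosystem model. Whether the same conditions suffice for agents without indices or without a common clock remains open.

\begin{thebibliography}{99}

\bibitem{Scardovi} L. Scardovi and R. Sepulchre. Synchronization in networks of identical linear systems. \emph{Automatica}, 45(11):2557--2562, 2009.

\bibitem{Wieland} P. Wieland, R. Sepulchre, and F. Allg\"ower. An internal model principle is necessary and sufficient for linear output synchronization. \emph{Automatica}, 47(5):1068--1074, 2011.

\bibitem{SuHuang} Y. Su and J. Huang. Cooperative output regulation with application to multi-agent consensus under switching network. \emph{IEEE Transactions on Systems, Man, and Cybernetics, Part B}, 42(3):864--875, 2012.

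\bibitem{Xiang} J. Xiang, Y. Li, and W. Wei. Synchronized output regulation of nonlinear multi-agent systems. arXiv:1307.0171, 2013.

\bibitem{IB} A. Isidori and C. I. Byrnes. Output regulation of nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 35(2):131--140, 1990.

\bibitem{LiuHuang} T. Liu and J. Huang. A distributed observer for a class of nonlinear systems and its application to a leader-following consensus problem. \emph{IEEE Transactions on Automatic Control}, 64(3):1221--1227, 2019.

\bibitem{Huang} J. Huang. Adaptive output synchronization for a class of uncertain nonlinear multi-agent systems over switching networks. arXiv:2411.00455, 2024.

\bibitem{Chen} Y. Chen, T. Liu, and J. Huang. Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems. arXiv:2602.07975, 2026.

\bibitem{Lorenz} J. Lorenz. Convergence to consensus in multiagent systems and the lengths of inter-communication intervals. arXiv:1101.2926, 2011.

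\bibitem{Moreau} L. Moreau. Stability of multiagent systems with time-dependent communication links. \emph{IEEE Transactions on Automatic Control}, 50(2):169--182, 2005.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Transactions on Automatic Control}, 58(1):214--218, 2013.

\bibitem{Mitra} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram. Distributed state estimation over time-varying graphs: Exploiting the age-of-information. arXiv:2001.07006, 2020.

\bibitem{CBM} B. Charron-Bost and S. Moran. MinMax algorithms for stabilizing consensus. arXiv:1906.09073, 2019.

\bibitem{Felber} S. Felber and H. Rincon Galeana. Stabilizing consensus is impossible in lossy iterated immediate snapshot models. arXiv:2402.09168; also in \emph{OPODIS 2024}, LIPIcs 324, article 18.

\bibitem{Schmid} U. Schmid, S. Felber, and H. Rincon Galeana. A topological characterization of stabilizing consensus. arXiv:2411.07106, 2024.

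\bibitem{Gifford} D. K. Gifford. Weighted voting for replicated data. In \emph{Proceedings of the 7th ACM Symposium on Operating Systems Principles}, pages 150--162, 1979.

\bibitem{CFN} B. Charron-Bost, M. F\"ugger, and T. Nowak. Fast, robust, quantizable approximate consensus. In \emph{Proceedings of ICALP}, 2016.

\bibitem{Carr} J. Carr. \emph{Applications of Centre Manifold Theory}. Springer, 1981.

\bibitem{RS} V. G. Romanovski and D. S. Shafer. \emph{The Center and Cyclicity Problems: A Computational Algebra Approach}. Birkh\"auser, 2009.

\end{thebibliography}
\end{document}
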